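# Lower Bounds for Meta-Learning by Swapping Signal and Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Konobeev, Kuzborskij and Szepesvári (2021) gave three lower bounds on the transfer risk in fixed-design linear regression with Gaussian tasks. One concerns unbiased plug-in predictors, and the other two, in expectation and in probability, concern all predictors. We give a short, self-contained proof of all three. The main step is to draw the mean of the task distribution from the law of its own estimation error. Swapping the mean with the error then leaves the data unchanged, and both general bounds follow from $a^2+b^2\ge (a-b)^2/2$. This step uses no hypothesis test, divergence or posterior distribution, and it improves the constant $1/(16\sqrt e)$ to $1/2$. With more copies of the error, the same symmetry gives the optimal constant $1$.

## 1 Introduction

A meta-learner sees data from several tasks, drawn from a common environment, and is judged by its prediction error on the latest one (Baxter, 2000). Konobeev et al. (2021) determined this *transfer risk*, up to a universal constant, for linear regression tasks whose parameters are Gaussian with an unknown mean $\alpha$. Their main result, Theorem 4.1 of that paper, is a lower bound on the price of not knowing $\alpha$. *How little is needed to prove it?*

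A scalar example contains the idea. Suppose we must guess $\alpha$ from $\alpha+\zeta$, where $\zeta$ is noise, and suppose $\alpha$ was itself drawn as an independent copy of $\zeta$. The observation is symmetric in the two summands, so any guess is exactly as good for $\zeta$ as for $\alpha$. It cannot be close to both unless they are close to each other. This is already a lower bound, and we will see that the meta-learning problem has the same form.

We know of two earlier routes to the bounds for general predictors. The first, taken by Konobeev et al., is Le Cam's two-point method. One constructs two environments along a least favorable direction, passes from estimation to testing, applies the inequality of Bretagnolle and Huber (1979), computes a Kullback–Leibler divergence, and tunes the separation. They do this twice, once for each bound. Ma et al. (2024) develop such high-probability arguments in general.

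The second route is the classical Bayesian treatment of a normal mean, which also applies here and gives exact constants (Wolfowitz, 1950; Lehmann and Casella, 1998, Section 5.1). One computes the posterior under a Gaussian prior, finds the best decision for that posterior, and lets the prior flatten. For tail bounds the middle step uses Anderson's lemma, as in El Hanchi et al. (2024). One can omit the limit at a cost in the constants, but the posterior calculation remains.

**Our contributions.** We prove the whole theorem with neither the testing reduction nor the posterior of $\alpha$. After two covariance calculations, both general bounds are read off a single inequality, (5) below, with nothing to tune. We also make explicit the quantifier on $\alpha$, which the original statement leaves implicit. Section 5, which the main proof does not need, removes the constant-factor gap between the lower and upper bounds.

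The ingredients are old. The risk identity in Lemma 3.1 is also the starting point of Konobeev et al., and it is familiar from prediction in mixed models (Harville, 1976; Robinson, 1991). Lemma 3.2 is the textbook independence of a least-squares estimate and its residual. For the unbiased case we use the argument of Hammersley (1950) and Chapman and Robbins (1951), which avoids the regularity conditions of the Cramér–Rao inequality. Priors that are convolution powers of the noise appear in the study of linear Bayes estimators (Diaconis and Ylvisaker, 1985; Akyol et al., 2012). Exhibiting two parameters that produce the same data is a standard device, particularly in robust estimation (see Hammami, 2026, for a recent use). What we add is the observation that swapping the meta-mean with its estimation error produces such a pair, and that this suffices for both general bounds.

## 2 Setup

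There are $n$ tasks. Task $i$ has a fixed design matrix $X_i\in\mathbb R^{m_i\times d}$ and responses
$$
\mathbf Y_i=X_i\theta_i+\varepsilon_i,\qquad \theta_i\sim\mathcal N(\alpha,\Sigma),\qquad \varepsilon_i\sim\mathcal N(0,\sigma^2I). \tag{1}
$$
For a fixed $x\in\mathbb R^d$, the target is $Y=x^\top\theta_n+\varepsilon$ with $\varepsilon\sim\mathcal N(0,\sigma^2)$. All the $\theta_i$, $\varepsilon_i$ and $\varepsilon$ are independent. The learner knows $(\sigma^2,\Sigma)$ but not the *meta-mean* $\alpha\in\mathbb R^d$. We write $\mathbb P_\alpha$ and $\mathbb E_\alpha$ for probability and expectation under (1).

Stack the $\mathbf Y_i$ into $\mathbf Y$ and the $X_i$ into $\Psi$. Then $\mathbf Y\sim\mathcal N(\Psi\alpha,K)$, where $K$ is block diagonal with blocks $X_i\Sigma X_i^\top+\sigma^2I$. A *predictor* $\hat Y$ is any measurable real function of $\mathbf Y$, and its transfer risk is the random variable
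$$
\mathcal L(x)=\mathbb E_\alpha\big[(Y-\hat Y)^2\mid \mathbf Y\big].
$$

The bounds involve the matrices
$$
F=\Psi^\top K^{-1}\Psi,\qquad 
\mathcal T=(\Sigma^{-1}+\sigma^{-2}X_n^\top X_n)^{-1},\qquad 
M=\mathcal T\Sigma^{-1}F^{-1}\Sigma^{-1}\mathcal T .
$$
As in the original theorem, the inverses are assumed to exist: $\sigma^2>0$, $\Sigma$ is positive definite, and $\Psi$ has rank $d$. Appendix A covers singular $\Sigma$.

The *plug-in predictor* built on an estimator $\hat\alpha$ is $x^\top\hat\theta_n(\hat\alpha)$, where
$$
\hat\theta_n(a)=\mathcal T(\Sigma^{-1}a+\sigma^{-2}X_n^\top\mathbf Y_n).
$$
The maximum likelihood estimator of the meta-mean is $\hat\alpha^{\rm MLE}=F^{-1}\Psi^\top K^{-1}\mathbf Y$. We abbreviate
$$
q=\Sigma^{-1}\mathcal Tx,\qquad v=q^\top F^{-1}q=x^\top Mx .
$$
Throughout, $G$ and $G'$ are independent standard normal variables. Integration in polar coordinates gives
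$$
\mathbb P(G^2+G'^2\ge s)=e^{-s/2}\qquad(s\ge0). \tag{2}
$$

## 3 Reduction to a Location Problem

In this section we bring the risk and the data into the form of the scalar example. Both steps use the fact that uncorrelated, jointly Gaussian vectors are independent.

**Lemma 3.1.** *Given a predictor $\hat Y$, let $f(\mathbf Y)=\hat Y-x^\top\hat\theta_n(0)$. Then*
$$
\mathcal L(x)=\Delta^2+x^\top\mathcal Tx+\sigma^2,\qquad\text{where}\quad \Delta=f(\mathbf Y)-q^\top\alpha. \tag{3}
$$

*Proof.* By (1),
$$
R:=\theta_n-\hat\theta_n(\alpha)=\mathcal T\big(\Sigma^{-1}(\theta_n-\alpha)-\sigma^{-2}X_n^\top\varepsilon_n\big).
$$
This vector is centered, with $\operatorname{Cov}(R)=\mathcal T\mathcal T^{-1}\mathcal T=\mathcal T$ and $\operatorname{Cov}(R,\mathbf Y_n)=\mathcal T(X_n^\top-X_n^\top)=0$. It does not involve the other tasks, so it is independent of $\mathbf Y$. Since $x^\top\hat\theta_n(\alpha)=q^\top\alpha+x^\top\hat\theta_n(0)$, we have $Y-\hat Y=(x^\top R+\varepsilon)-\Delta$. Square this and take the expectation given $\mathbf Y$. ∎

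The function $f$ does not depend on $\alpha$. For a plug-in predictor, $f(\mathbf Y)=q^\top\hat\alpha$.

**Lemma 3.2.** *Let $\zeta=\hat\alpha^{\rm MLE}-\alpha$. Then*
$$
\mathbf Y=\Psi(\alpha+\zeta)+\rho, \tag{4}
$$
*where $\zeta\sim\mathcal N(0,F^{-1})$ and $\rho$ are independent, and their laws do not depend on $\alpha$.*

*Proof.* With $\xi=\mathbf Y-\Psi\alpha\sim\mathcal N(0,K)$, we have $\zeta=F^{-1}\Psi^\top K^{-1}\xi$ and $\rho=\xi-\Psi\zeta$. Hence $\operatorname{Cov}(\zeta)=F^{-1}$ and $\operatorname{Cov}(\zeta,\rho)=F^{-1}\Psi^\top-F^{-1}\Psi^\top=0$. ∎

## 4 Problem-Dependent Bounds

The following is Theorem 4.1 of Konobeev et al. (2021), with $1/2$ in place of $1/(16\sqrt e)$ in part (ii).

**Theorem 4.1.** *Fix $x\in\mathbb R^d$ in model (1).*

*(i) If $\hat\alpha$ is an unbiased estimator of the meta-mean, then for every $\alpha$ its plug-in predictor satisfies*
$$
\mathbb E_\alpha[\mathcal L(x)]\ge x^\top Mx+x^\top\mathcal Tx+\sigma^2 .
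$$

*(ii) For every predictor there is an $\alpha$ such that*
$$
\mathbb E_\alpha[\mathcal L(x)]\ge \tfrac12\,x^\top Mx+x^\top\mathcal Tx+\sigma^2 .
$$

*(iii) For every predictor and every $\delta\in(0,1)$ there is an $\alpha$ such that, with $\mathbb P_\alpha$-probability at least $1-\delta$,*
$$
\mathcal L(x)\ge \frac12\log\Big(\frac1{4(1-\delta)}\Big)\,x^\top Mx+x^\top\mathcal Tx+\sigma^2 .
$$

*The bounds in (ii) and (iii) also hold, for every predictor and every $\delta$, when the expectation and the probability are averaged over $\alpha\sim\mathcal N(0,F^{-1})$.*

The proof is in Section 4.2. The companion upper bounds, Theorem 4.2 of the same paper, follow at once from the two lemmas, with $\log(1/\delta)$ in place of $\log(2/\delta)$.

**Theorem 4.2.** *For every $\alpha$, the risk of the plug-in predictor built on $\hat\alpha^{\rm MLE}$ is distributed as $G^2\,x^\top Mx+x^\top\mathcal Tx+\sigma^2$. In particular, it attains equality in (i), and with probability at least $1-\delta$,*
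$$
\mathcal L(x)\le 2\log(1/\delta)\,x^\top Mx+x^\top\mathcal Tx+\sigma^2 .
$$

*Proof.* Here $\Delta=q^\top\zeta\sim\mathcal N(0,v)$, and $\mathbb P(G^2\ge s)\le e^{-s/2}$ by (2). ∎

### 4.1 Interpretation of the Quantifiers

The original statement does not say for which $\alpha$ parts (ii) and (iii) hold. Its proof takes the worse of two environments, which gives the reading above.

The meta-mean must be allowed to depend on the predictor and on $\delta$. To see this, suppose $v>0$, fix $a\in\mathbb R^d$, and predict $x^\top\hat\theta_n(a)$. Then $\Delta=q^\top(a-\alpha)$ is deterministic. At $\alpha=a$ it vanishes, so (ii) fails there with any positive constant. At any fixed $\alpha$, the inequality in (iii) fails once $\delta$ is close enough to $1$. The last sentence of the theorem shows that a single *distribution* of meta-means nevertheless works for all predictors and all $\delta$.

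### 4.2 Proof of the Lower Bounds

By (3), it suffices to bound $\Delta^2$ from below.

*Proof of (ii) and (iii).* Draw $\alpha\sim\mathcal N(0,F^{-1})$ independently of $(\zeta,\rho)$, and generate $\mathbf Y$ by (4). Swapping $\alpha$ and $\zeta$ preserves the law of $(\alpha,\zeta,\rho)$ and leaves $\mathbf Y$ unchanged. Therefore
$$
\Delta=f(\mathbf Y)-q^\top\alpha\qquad\text{and}\qquad\Delta'=f(\mathbf Y)-q^\top\zeta
$$
have the same law. Their difference is $q^\top(\zeta-\alpha)\sim\mathcal N(0,2v)$, whatever the predictor. Thus
$$
\Delta^2+\Delta'^2\ \ge\ \tfrac12(\Delta-\Delta')^2\ \overset{d}{=}\ vG^2. \tag{5}
$$
Taking expectations gives $\mathbb E[\Delta^2]\ge v/2$, which is the averaged form of (ii).

Now let $u=\frac12\log\frac1{4(1-\delta)}$. If $u\le0$, then $\Delta^2\ge uv$ always holds. Otherwise a union bound, (5), a second union bound and (2) give
$$
\mathbb P(\Delta^2\ge uv)
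\ \ge\ \tfrac12\,\mathbb P(\Delta^2+\Delta'^2\ge 2uv)
\ \ge\ \tfrac12\,\mathbb P(G^2\ge2u)
\ \ge\ \tfrac14\,\mathbb P(G^2+G'^2\ge4u)
\ =\ \tfrac14e^{-2u}=1-\delta .
$$
This is the averaged form of (iii).

By Lemma 3.2, $\mathbb E[\Delta^2]$ and $\mathbb P(\Delta^2\ge uv)$ are the averages over $\alpha$ of $\mathbb E_\alpha[\Delta^2]$ and $\mathbb P_\alpha(\Delta^2\ge uv)$. Each bound therefore holds at some fixed $\alpha$. ∎

*Proof of (i).* Fix $\alpha$. We may assume $v>0$ and $\mathbb E_\alpha[\Delta^2]<\infty$. Let $t>0$ and $h=tF^{-1}q$. By (4), shifting $\alpha$ by $h$ has the same effect on the data as shifting $\zeta$ by $h$. The latter multiplies the density of $\zeta$ by $\Lambda=\exp(t\,q^\top\zeta-t^2v/2)$. Unbiasedness then gives
$$
\mathbb E_\alpha[\Delta(\Lambda-1)]=\mathbb E_{\alpha+h}[q^\top\hat\alpha]-\mathbb E_\alpha[q^\top\hat\alpha]=q^\top h=tv .
$$
Since $q^\top\zeta\sim\mathcal N(0,v)$, we have $\mathbb E_\alpha[(\Lambda-1)^2]=e^{t^2v}-1$. By Cauchy–Schwarz,
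$$
\mathbb E_\alpha[\Delta^2]\ge \frac{t^2v^2}{e^{t^2v}-1},
$$
and the right side tends to $v$ as $t\to0$. ∎

## 5 Exact Constants from More Copies

The proof of Theorem 4.1 is now complete. Its factor $1/2$ is the case $k=2$ of the factor $(k-1)/k$ in the expected sample variance, so using more copies removes it. The conclusion below can also be obtained from Section 3 by the Bayesian route described in the introduction. We include it to show that the symmetry argument loses nothing against that route.

**Theorem 5.1.** *For every predictor and every $r>0$,*
$$
\sup_\alpha\mathbb E_\alpha[\mathcal L(x)]\ge x^\top Mx+x^\top\mathcal Tx+\sigma^2,
$$
$$
\sup_\alpha\mathbb P_\alpha\big(\mathcal L(x)\ge r^2\,x^\top Mx+x^\top\mathcal Tx+\sigma^2\big)\ge\mathbb P(|G|\ge r).
$$
*When $x^\top Mx>0$, the predictor of Theorem 4.2 attains equality in both.*

*Proof.* The case $v=0$ is immediate from (3), and the equality claim follows from Theorem 4.2. Assume $v>0$. Let $\zeta_1,\dots,\zeta_k$ be independent copies of $\zeta$, independent of $\rho$, and let $S$ be their sum. Put
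$$
\Delta_i=f(\Psi S+\rho)-q^\top(S-\zeta_i).
$$
The vector $S-\zeta_i$ is independent of $(\zeta_i,\rho)$. So, by (4), the law of $\Delta_i$ given $S-\zeta_i=\alpha$ is that of $\Delta$ under $\mathbb P_\alpha$. Moreover $\Delta_i=\sqrt v\,(G_i-C)$, where the $G_i=q^\top\zeta_i/\sqrt v$ are independent standard normals and the random variable $C$ is the same for all $i$. Writing $\bar G$ for the mean of the $G_i$, we get
$$
\sup_\alpha\mathbb E_\alpha[\Delta^2]\ \ge\ \frac vk\,\mathbb E\sum_{i=1}^k(G_i-C)^2\ \ge\ \frac vk\,\mathbb E\sum_{i=1}^k(G_i-\bar G)^2=\frac{k-1}{k}\,v .
$$
Letting $k\to\infty$ proves the first claim.

For the second, let $\Phi$ be the standard normal distribution function, and let $D_k$ be its uniform distance from the empirical distribution function of $G_1,\dots,G_k$. Among intervals of length $2r$, the centered one has the largest standard normal mass. Hence
$$
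\frac1k\,\#\{i:|G_i-C|<r\}\le\Phi(C+r)-\Phi(C-r)+2D_k\le\mathbb P(|G|<r)+2D_k .
$$
Taking expectations gives $\inf_\alpha\mathbb P_\alpha(\Delta^2<r^2v)\le\mathbb P(|G|<r)+2\,\mathbb E[D_k]$. The Glivenko–Cantelli theorem states that $D_k\to0$ almost surely. Since $D_k\le1$, also $\mathbb E[D_k]\to0$. ∎

## 6 Conclusions

The general lower bounds of Konobeev et al. follow from one fact: the data depend on the meta-mean and its estimation error only through their sum. Two exchangeable summands give both bounds, and many summands show that the maximum likelihood plug-in predictor is exactly minimax. The swap itself does not need Gaussianity, but the two lemmas of Section 3 do. Extending the argument to other task distributions would require substitutes for them.

## A Singular Task Covariance

Let $\Sigma$ be positive semidefinite, and set $B=(I+\sigma^{-2}\Sigma X_n^\top X_n)^{-1}$. The inverse exists because a product of two positive semidefinite matrices has nonnegative eigenvalues. Define
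$$
\mathcal T=B\Sigma=\Sigma B^\top,\qquad M=BF^{-1}B^\top,\qquad q=B^\top x,\qquad \hat\theta_n(a)=Ba+\sigma^{-2}\mathcal TX_n^\top\mathbf Y_n .
$$
These agree with the definitions of Section 2 when $\Sigma$ is invertible.

Since $B+\sigma^{-2}\mathcal TX_n^\top X_n=I$, the vector in Lemma 3.1 is $R=B(\theta_n-\alpha)-\sigma^{-2}\mathcal TX_n^\top\varepsilon_n$. It satisfies
$$
\operatorname{Cov}(R)=\mathcal T\big(B+\sigma^{-2}\mathcal TX_n^\top X_n\big)^\top=\mathcal T,\qquad \operatorname{Cov}(R,\mathbf Y_n)=(B\Sigma-\mathcal T)X_n^\top=0 .
$$
So Lemma 3.1 still holds. No other proof uses $\Sigma^{-1}$, and Theorems 4.1, 4.2 and 5.1 remain valid as stated.
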